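# The Ellipsoid Learning Algorithm of Threshold Networks Needs Θ(n³ ln n) Iterations per Element in the Worst Case

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the ellipsoid learning algorithm of Zhang, Zhang, and Wu, which was claimed to need at most $2n^2\ln 2n$ iterations for each element of an $n$-element network. We show that, in exact arithmetic, its worst case on solvable $\pm1$ training sets lies between $(1/4-o(1))n^3\ln n$ and $(1+o(1))n^3\ln n$ iterations. The lower bound uses polynomially many samples. It holds with probability tending to one when the violated sample is chosen uniformly at random, or by cyclically scanning a shuffled list. With deep cuts it holds with $1/8$ in place of $1/4$. We also show that the smallest volume of a nonempty solution set in the cube $[-1,1]^n$ is $n^{-(1/2+o(1))n^2}$. Finally, the results are compared with known bounds.**

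## I. Introduction

To use a threshold network as an associative memory, one must find weights that make every training sample a stable state. For each element this is a homogeneous system of linear inequalities with coefficients $\pm1$. It is natural to ask how much a general programming method gains from such special coefficients.

Zhang, Zhang, and Wu [1] argued that the ellipsoid method gains a great deal. Their Lemma 2 gives the solution set a volume of at least $1/n!$, and their Theorem 1 concludes that $2n^2\ln 2n$ iterations suffice. The usual determinant estimate gives only $O(n^3\ln n)$. The best published lower bound that we know for $\pm1$ data is $\Omega(n^2)$, which holds for every method that learns from counterexamples [2].

In this paper, we show that $n^3\ln n$ is the true order. Thus the stopping rule of [1] can report that a solvable problem has no solution, and its iteration limit must be raised by a factor of order $n$.

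A small solution set does not prove this by itself, because the center of a large ellipsoid may land in it by accident. With $\pm1$ coefficients, such accidents cannot be removed by slightly moving the solution set. We instead give each inequality many variants. If many variants sent the center close to the solution set, the ellipsoid would have to be thin in almost all directions, and its determinant rules this out.

## II. Learning Problem

### A. The Inequality System

Let $s^1,\dots,s^m\in\{\pm1\}^n$ be the training samples, and fix an element $i$. As in [1], its self-feedback weight is left out, since that weight alone gives a trivial solution. Put

$$w=(\theta_i,(w_{ij})_{j\ne i}),\qquad \lambda^\alpha=s_i^\alpha\,(-1,(s_j^\alpha)_{j\neq i}).$$

The element is stable on all samples exactly when

$$\langle\lambda^\alpha,w\rangle\ge0\ \text{ if } s_i^\alpha=1,\qquad \langle\lambda^\alpha,w\rangle>0\ \text{ if } s_i^\alpha=-1. \tag{1}$$

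We call $\lambda^\alpha$ a *row*. Every vector in $\{\pm1\}^n$ is the row of exactly one sample, so a training set can be specified by its rows. A row gives a strict inequality when its first component is $+1$.

Let $Q$ be the set of solutions of (1) in $[-1,1]^n$. We write $|w|$ for the Euclidean norm and assume throughout that $n$ is large.

### B. Ellipsoid Learning Algorithm

The algorithm keeps an ellipsoid $E_k=\{w:q_k(w)\le0\}$, where

$$q_k(w)=(w-a_k)^TA_k^{-1}(w-a_k)-1.$$

1) Set $a_0=0$ and $A_0=nI$.
2) If $a_k$ solves (1), stop. Otherwise choose a violated row $\lambda$.
3) For *central cuts*, set $h=0$. For *deep cuts*, set $h=-\langle\lambda,a_k\rangle/\sqrt{\lambda^TA_k\lambda}$.
4) With $p=A_k\lambda/\sqrt{\lambda^TA_k\lambda}$, make the update below and return to 2).

$$a_{k+1}=a_k+\tau p,\qquad A_{k+1}=\sigma(A_k-\beta pp^T),$$

$$\tau=\frac{1+nh}{n+1},\qquad \beta=\frac{2\tau}{1+h},\qquad \sigma=\frac{n^2(1-h^2)}{n^2-1}.$$

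With central cuts, this is the algorithm of [1], written for $w=-x$ and without its iteration limit. Arithmetic is exact. We put $\gamma=1$ for central cuts and $\gamma=2$ for deep cuts.

The choice in step 2) is left free in [1]. Besides the worst choice, we consider two rules.

- The *random rule* chooses uniformly among the violated rows.
- The *shuffled cyclic rule* puts the rows in a uniformly random order once. It then scans them cyclically, resuming after the row last used, and takes the next violated row.

We use two standard facts [3], [4]. The ellipsoid $E_{k+1}$ contains $E_k\cap\{\langle\lambda,w\rangle\ge0\}$, and $\operatorname{vol}E_{k+1}\le e^{-1/(2n)}\operatorname{vol}E_k$. In particular, $Q\subseteq E_k$ for all $k$.

### C. The Upper Bound

The following is the usual determinant argument (see [2], [3]).

*Lemma 1:* If (1) is solvable, then $\operatorname{vol}Q\ge n^{-n^2/2-n}$, and every run stops within $n^3\ln n+O(n^2\ln n)$ iterations.

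*Proof:* Lowering the threshold of a solution slightly makes all inequalities strict. Hence the polyhedron $\{w:\langle\lambda^\alpha,w\rangle\ge1\text{ for all }\alpha\}$ is nonempty. It contains a point obtained by solving a nonsingular square subsystem and setting the other variables to zero. By Cramer's rule and Hadamard's inequality, the components of this point have absolute value at most $n^{n/2}$.

The open cube of side $2/n$ around this point consists of solutions. Dividing it by $2n^{n/2}$ gives a cube of side $n^{-n/2-1}$ inside $Q$. The iteration bound follows from $\operatorname{vol}E_0\le(2\pi e)^{n/2}$. ∎

For a solvable system, $Q$ therefore has interior points, so $0\le h<1$ at every step. Also $0\in E_k$, because $0$ lies in the closure of $Q$.

## III. A Training Set with a Thin Solution Set

### A. The Core Inequalities

We use the following theorem of Alon and Vũ [5], which builds on work of Håstad [6]. *For every $\ell$ there is a nonsingular $\ell\times\ell$ matrix $G$ with entries $\pm1$ whose inverse has an entry of absolute value at least $\ell^{(1/2-o(1))\ell}$.*

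Set

$$t=\lceil\ln^2n\rceil,\qquad \ell=\lfloor n/(t+4)\rfloor,\qquad r=n-t\ell,\qquad d=t(\ell-1).$$

Then $4\ell\le r=o(n)$ and $d=(1-o(1))n$.

Let $\Lambda$ be the largest sum of absolute values in a column of $G^{-1}$. Number the rows $g_1,\dots,g_\ell$ of $G$ so that the last column $z$ of $G^{-1}$ attains this sum. Choose $f\in\{\pm1\}^\ell$ with $\langle f,z\rangle=\Lambda$. In the expansion $f=\sum_j\mu_jg_j$ we have $|\mu_j|\le\Lambda=\mu_\ell$. Therefore, for every $x\in R^\ell$,

$$\langle f,x\rangle\ge\Lambda\Big(\langle g_\ell,x\rangle-\sum_{j<\ell}|\langle g_j,x\rangle|\Big). \tag{2}$$

Write $w=(x_1,\dots,x_t,y)$, with *blocks* $x_b\in R^\ell$ and with $y\in R^r$. Let $u$ range over the $r$ cyclic shifts of a vector in $\{\pm1\}^r$ whose components sum to 1 or 2. The *cores* are the coefficient vectors of the linear forms

$$\langle u,y\rangle\pm\langle g_j,x_b\rangle\qquad(j<\ell,\ b\le t), \tag{3}$$

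$$\langle g_\ell,x_b\rangle-\langle f,x_{b+1}\rangle-\langle\mathbf 1,y\rangle\qquad(b\le t), \tag{4}$$

where $x_{t+1}=0$ and $\mathbf 1$ is the all-ones vector. The number of cores is $K\le 2dr+t=o(n^2)$. Each core has entries $\pm1$ on $y$ and on one or two blocks. It vanishes on the other blocks, which we call its *free blocks*.

Let $H$ be the $d\times n$ matrix such that $Hw$ lists the numbers $\langle g_j,x_b\rangle$ for $j<\ell$ and $b\le t$. It has rank $d$ and entries $0,\pm1$. Define

$$\delta=n\Lambda^{-t},\qquad Z=\{w:|Hw|\le\delta|w|\}.$$

Since $t\ell\sim n$ and $\ln\ell\sim\ln n$,

$$\ln(1/\delta)\ge(1/2-o(1))\,n\ln n. \tag{5}$$

*Lemma 2:* There is a vector $w^*$ with $Hw^*=0$ at which every core is positive. Every vector at which all cores are nonnegative lies in $Z$.

*Proof:* Take $y=\mathbf 1$ and $x_b=\pi_bz$, where $\pi_{t+1}=0$ and $\pi_b=\Lambda\pi_{b+1}+r+1$. Then $Hw^*=0$, the forms (3) equal 1 or 2, and the forms (4) equal 1.

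Now suppose that all cores are nonnegative at $w$. Let $\eta$ be the mean of $\langle u,y\rangle$ over the shifts. Averaging (3) gives $|\langle g_j,x_b\rangle|\le\eta$ for $j<\ell$. In particular $\eta\ge0$, and so $\langle\mathbf 1,y\rangle\ge r\eta/2\ge2\ell\eta$. From (2) and (4),

$$\langle f,x_b\rangle\ge\Lambda\big(\langle f,x_{b+1}\rangle+2\ell\eta-\ell\eta\big)\ge\Lambda\big(\langle f,x_{b+1}\rangle+\eta\big).$$

Hence $\sqrt n\,|w|\ge\langle f,x_1\rangle\ge\Lambda^t\eta$, and $|Hw|\le\sqrt n\,\eta\le\delta|w|$. ∎

### B. The Training Samples

Divide the coordinates of $R^d$ into $t$ blocks of size $\ell-1$, following the rows of $H$. A *filling* of a core $c$ is a vector $v\in\{0,1\}^d$ with exactly one 1 in each free block of $c$ and zeros elsewhere. Both vectors $c\pm H^Tv$ then belong to $\{\pm1\}^n$.

We need many fillings, few of which lie in any one subspace of moderate dimension. The first step of the next proof adapts Odlyzko's argument for random sign vectors [7].

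*Lemma 3:* Fix $0<\varepsilon<1$. For large $n$ and $2n\le M\le n^7$, every core $c$ has a set $V_c$ of $M$ fillings, any $2n$ of which span a space of dimension greater than $(1-\varepsilon/2)n$.

*Proof:* Let $L\subseteq R^d$ be a subspace of dimension at most $(1-\varepsilon/2)n$, and let $v$ be a uniformly random filling. Let $L_b$ consist of the $b$th blocks of those vectors of $L$ whose earlier blocks vanish. Then $\sum_b\dim L_b=\dim L$.

Reveal the blocks of $v$ in order. Given the earlier blocks, $v\in L$ requires the $b$th block to lie in a fixed translate of $L_b$. Such a translate contains at most $\dim L_b+1$ coordinate unit vectors. Let $t'\ge t-2$ be the number of free blocks. The inequality of arithmetic and geometric means gives

$$\Pr(v\in L)\le\prod_{b\text{ free}}\frac{\dim L_b+1}{\ell-1}\le\left(\frac{\dim L+t}{t'(\ell-1)}\right)^{t'}\le(1-\varepsilon/4)^{t-2}=:\rho.$$

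The number $\rho$ tends to zero faster than any power of $1/n$.

Draw $M$ fillings independently. If a given $2n$ of them span dimension at most $(1-\varepsilon/2)n$, then at least $n$ of these lie in the span of their predecessors among the $2n$. Each such span obeys the same dimension bound, so this event has probability at most $2^{2n}\rho^n$. Two given fillings coincide with probability at most $\rho$. The total probability of failure is at most $(4M^2\rho)^n+M^2\rho<1$. ∎

Let $T(M)$ be the training set with the rows

$$c+H^Tv,\quad c-H^Tv\qquad(c\text{ a core},\ v\in V_c).$$

It has at most $2KM$ samples and the following properties.

- **P1.** The vector $w^*$ satisfies every row strictly.
- **P2.** If $a\notin Z$ or $a=0$, there is a core $c$ such that, for every $v\in V_c$, one of the rows $c\pm H^Tv$ is violated at $a$. These give $M$ distinct violated rows.

P1 follows from Lemma 2. For P2 with $a\notin Z$, Lemma 2 supplies a core with $\langle c,a\rangle<0$, and $c$ is the mean of each of its pairs. For $a=0$, take a core whose first block is free. Each of its pairs contains a row with first component $+1$, and this strict inequality fails at $0$. The rows are distinct because $H^T$ is injective.

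We can now determine the smallest volume.

*Theorem 1:* The minimum of $\operatorname{vol}Q$ over all solvable systems (1) is $n^{-(1/2+o(1))n^2}$.

*Proof:* Lemma 1 gives the lower bound. For $T(2n)$, P1 and P2 give $\emptyset\ne Q\subseteq Z$. Thus each component of $Hw$ has absolute value at most $\sqrt n\,\delta$ on $Q$. Some $d\times d$ minor of $H$ is a nonzero integer. Integrating first over the corresponding $d$ variables gives

$$\operatorname{vol}Q\le2^{n-d}(2\sqrt n\,\delta)^d.$$

The result follows from (5). ∎

## IV. The Complexity of the Ellipsoid Learning Algorithm

In Lemmas 4 and 5, the algorithm runs on an arbitrary solvable system (1), with arbitrary choices of violated rows.

### A. The Shape of the Ellipsoid

Let $\sigma_j$ and $h_j$ be the parameters used in step $j$. Separate the scale of the ellipsoid from its shape by putting

$$R_k^2=n\,\sigma_0\cdots\sigma_{k-1},\qquad B_k=A_k/R_k^2.$$

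*Lemma 4:* We have $0\prec B_k\preceq I$, $|a_k|\le R_k$, and $\det B_k\ge e^{-2\gamma k/(n-1)}$.

*Proof:* We have $B_0=I$ and

$$B_{k+1}=B_k-\beta\,\frac{B_k\lambda\lambda^TB_k}{\lambda^TB_k\lambda},\qquad 1-\beta=\frac{n-1}{n+1}\cdot\frac{1-h}{1+h}.$$

This proves the first claim. The second then follows from $0\in E_k$. Each step multiplies the determinant by $1-\beta$, so

$$-\ln\det B_k=2k\operatorname{artanh}(1/n)+2\sum_{j<k}\operatorname{artanh}h_j. \tag{6}$$

As $\operatorname{artanh}(1/n)\le1/(n-1)$, this settles central cuts.

For deep cuts, put $\psi(w)=\langle\lambda,w-a_k\rangle/\sqrt{\lambda^TA_k\lambda}$. Use coordinates in which $E_k$ is the unit ball and $\psi$ is the first coordinate. Then

$$\sigma q_{k+1}-q_k=1-\psi^2+\frac{(\psi-\tau)^2}{1-\beta}-\sigma=\frac{\beta}{1-\beta}(\psi-h)(\psi-1).$$

Indeed, the quadratic has the root 1 because $(1-\tau)^2=\sigma(1-\beta)$, and its roots sum to $2\tau/\beta=1+h$.

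For a deep cut, $\psi(0)=h$. Hence $q_{k+1}(0)=q_k(0)/\sigma_k$. Since $q_0(0)=-1$ and $q_k(0)\ge-1$, we obtain $\sigma_0\cdots\sigma_{k-1}\ge1$. Equivalently,

$$\sum_{j<k}\ln\cosh(\operatorname{artanh}h_j)\le k\ln\cosh(\operatorname{artanh}(1/n)).$$

The function $\ln\cosh$ is convex and increasing on $[0,\infty)$. Jensen's inequality gives $\sum_{j<k}\operatorname{artanh}h_j\le k\operatorname{artanh}(1/n)$. Substitution in (6) finishes the proof. ∎

### B. Cuts That Move the Center Near the Solution Set

In the next lemma, $H$, $d$, $t$, and $\delta$ need not be those of Section III.

*Lemma 5:* Let $H$ be a $d\times n$ matrix of rank $d$ with entries $0,\pm1$. Let $t\ge1$ and $\delta>0$ satisfy

$$\varphi:=2n^2(2t)^n\delta<1.$$

Fix the state after $k$ steps and a vector $c\in R^n$. Call a vector $v\in\{0,1\}^d$ with at most $t$ ones *lucky* if one of $c\pm H^Tv$ is a violated row whose use would give $|Ha_{k+1}|\le\delta|a_{k+1}|$. Then the lucky vectors span a space of dimension at most

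$$2+\frac{2\gamma k/(n-1)+2n\ln n}{\ln(1/\varphi)}. \tag{7}$$

*Proof:* Put $B=B_k$ and $Y=HBH^T$. Let $S$ be the span of the eigenvectors of $Y$ with eigenvalue at most $\varphi$, and let $J=\dim S$.

We first bound $J$. Write $H=(HH^T)^{1/2}P$, where $P$ has orthonormal rows. By eigenvalue interlacing and $B\preceq I$, we have $\det(PBP^T)\ge\det B$. Since $\det(HH^T)$ is a positive integer, $\det Y\ge\det B$. Every eigenvalue of $Y$ is at most $n^2$, so

$$\varphi^Jn^{2n}\ge\det B.$$

By Lemma 4, $J+2$ is at most (7).

Next, let $v$ be lucky, with the row $\lambda=c\pm H^Tv$. The new center satisfies

$$\frac{a_{k+1}}{R_k}=\frac{a_k}{R_k}+\frac{B\lambda}{\kappa},\qquad \kappa=\frac{\sqrt{\lambda^TB\lambda}}{\tau}\le(n+1)\sqrt n\le n^2.$$

Also $|a_{k+1}|\le|a_k|+|p|\le2R_k$. Multiplying by $\kappa H$ gives

$$\left|\frac{\kappa}{R_k}Ha_k+HBc\pm Yv\right|\le2n^2\delta.$$

Thus $Yv$ is within $2n^2\delta$ of $L_0=\operatorname{span}(Ha_k,HBc)$, a space that does not depend on $v$.

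Let $Y'$ be the inverse of $Y$ on $S^\perp$ and zero on $S$. Its norm is at most $1/\varphi$, and $v-Y'Yv\in S$. Therefore every lucky vector is within $(2t)^{-n}$ of the space $S+Y'L_0$, whose dimension is at most $J+2$.

Finally, suppose that $J+3$ lucky vectors are linearly independent, and let $U$ have them as its columns. Then $J+3\le n$, and $U$ is within $\sqrt n\,(2t)^{-n}$ in operator norm of a matrix of smaller rank. So the least eigenvalue of $U^TU$ is at most $n(2t)^{-2n}$. The other $J+2$ eigenvalues have sum at most $(J+3)t$, and hence product at most $(2t)^n$. It follows that

$$\det(U^TU)\le n(2t)^{-n}<1.$$

But this determinant is a positive integer, a contradiction. ∎

### C. The Lower Bound

*Theorem 2:* Fix $0<\varepsilon<1$, and let

$$N=\left\lfloor\frac{1-\varepsilon}{4\gamma}\,n^3\ln n\right\rfloor.$$

The following statements hold for all sufficiently large $n$.

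1) There is a solvable system (1) with at most $n^3$ samples on which, for some choice of violated rows, none of $a_0,\dots,a_N$ is a solution.
2) There is a solvable system (1) with at most $n^9$ samples on which, with probability $1-O(\ln n/n)$, none of $a_0,\dots,a_N$ is a solution. This holds for both the random rule and the shuffled cyclic rule.

Together with Lemma 1, this shows that the worst-case number of iterations is $\Theta(n^3\ln n)$, for central cuts and for deep cuts.

*Proof:* Run the algorithm on $T(M)$, which is solvable by P1. By P2, it suffices to keep $a_1,\dots,a_N$ outside $Z$.

Since $(2t)^n=n^{o(n)}$, (5) gives $\ln(1/\varphi)\ge(1/2-o(1))n\ln n$. For $k<N$, the bound (7) is therefore at most

$$(1-\varepsilon+o(1))n\le(1-\varepsilon/2)n.$$

By Lemmas 3 and 5, at each of these steps every set $V_c$ contains fewer than $2n$ lucky vectors. This is true whatever the earlier choices were.

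For 1), take $M=2n$, so that $m\le4nK\le n^3$. At each step, take the core supplied by P2 and a vector of $V_c$ that is not lucky. Its violated row gives $a_{k+1}\notin Z$, so P2 applies again.

For 2), take $M=n^7$, so that $m\le2KM\le n^9$. At each step, at most $4nK$ violated rows lead into $Z$. Until such a row is used, P2 supplies at least $M$ violated rows. The random rule therefore enters $Z$ within $N$ steps with probability at most $4nKN/M=O(\ln n/n)$.

For the shuffled cyclic rule, reveal the order as the list is read. Consider a step at whose start no cut has led into $Z$ and at most $M/2$ rows have been read. At least $M/2$ unread rows are violated, and the chosen row is uniform among the unread violated rows. Thus the step enters $Z$ with probability at most $8nK/M$. The expected number of rows that it reads is at most $2m/M\le4K$.

By Markov's inequality, the steps of this kind among the first $N$ read more than $M/2$ rows in total with probability at most $8KN/M$. The total probability of failure is at most $8(n+1)KN/M=O(\ln n/n)$. ∎

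The algorithm of [1] solves one system for each element. A constant fraction of these systems can be hard at once.

*Corollary 1:* For large $n$, there is a training set of at most $n^4$ samples for which (1) is solvable for every element, while $\lfloor(n-2)/5\rfloor$ elements each take more than $n^3\ln n/300$ iterations under some choice of violated rows. Hence the worst-case total for a network whose systems are all solvable is $\Theta(n^4\ln n)$ iterations, for either kind of cut.

*Proof:* Put $\nu=\lfloor(n-2)/5\rfloor$. Construct $T(2\nu)$, $H$, $\delta$, and $w^*$ in dimension $\nu$, with $\varepsilon=1/2$. The network consists of

- two copies of an input vector $x\in\{\pm1\}^\nu$,
- two copies of control bits $e_1,\dots,e_\nu$,
- $n-5\nu\ge2$ copies of a control bit $e_0$, and
- outputs $o_1,\dots,o_\nu$.

For each $i\le\nu$, each row $\lambda$ of $T(2\nu)$, and each $\zeta=\pm1$, include the following sample and its negative:

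$$x=\lambda,\quad e_0=\zeta,\quad e_i=-\zeta,\quad o_i=1,\quad e_j=o_j=\zeta\quad(1\le j\le\nu,\ j\ne i).$$

Each input or control element can copy a twin. On all samples, $o_j$ is the sign of $\langle w^*,x\rangle+D(e_0+e_j)$ for large $D$. So all the systems are solvable.

The rows of $o_i$ include $(\zeta',\lambda,\lambda,\zeta\xi)$ for all signs $\zeta,\zeta'$, where $\xi$ is a fixed sign vector. Put $H'=(0,H,H,0)$. Suppose that $|H'a|>2\delta|a|$, and let $\bar a$ be the sum of the two input parts of $a$. Then $|H\bar a|>\delta|\bar a|$, so some core $c$ has $\langle c,\bar a\rangle<0$.

Choose $\zeta,\zeta'$ so that $c'=(\zeta',c,c,\zeta\xi)$ has $\langle c',a\rangle<0$. Each pair $c'\pm H'^Tv$ with $v\in V_c$ then contains a violated row. At $a=0$ the same is true for any core, with $\zeta'=1$.

Apply Lemma 5 with $H'$, $c'$, and $2\delta$. Now $\ln(1/\varphi)\ge(1/10-o(1))n\ln n$. For $k\le n^3\ln n/300$, the bound (7) is at most $(2/15+o(1))n<3\nu/4$. By Lemma 3, some vector of $V_c$ is not lucky. Using its violated row keeps $|H'a_{k+1}|>2\delta|a_{k+1}|$, so the run continues. The upper bound is Lemma 1. ∎

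## V. Comparison with Known Results

*The analysis in [1]:*

- Its Lemma 1 states that the vertices of $Q$ have components $0,\pm1$. For $n=5$, take the four rows obtained from $(-1,1,1,1,1)$ by negating one of the last four entries. They give the vertex $(1,\frac12,\frac12,\frac12,\frac12)$.
- Its volume bound $1/n!$ already conflicts with the existence of $2^{\Omega(n^2)}$ threshold functions [8], whose solution sets are disjoint. That count gives a volume of $2^{-\Omega(n^2)}$. Theorem 1 gives the exact leading exponent.
- By Theorem 2, its limit of $2n^2\ln2n$ iterations makes the algorithm incomplete. Lemma 1 supplies a valid limit, which is within a factor $4+o(1)$ of the best possible.

*Learning from counterexamples [2]:*

- Maass and Turán applied convex feasibility methods to threshold elements and proved the general lower bound $\Omega(n^2)$. For the ellipsoid method, Theorem 2 is larger by a factor of order $n\ln n$.
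- They also obtained $O(n^2\ln n)$ iterations from Vaidya's method [9]. Theorem 2 shows that this factor-$n$ advantage over the ellipsoid method is real on Boolean data.

*General linear inequalities [3], [4]:*

- Slow convergence of the ellipsoid method has long been recognized. Theorem 2 matches the order of the upper bound under three simultaneous restrictions: the coefficients are $\pm1$, the solution set is a full-dimensional cone, and the cuts are chosen at random.

## VI. Conclusions

On $\pm1$ training samples, the ellipsoid learning algorithm takes $\Theta(n^3\ln n)$ iterations per element and $\Theta(n^4\ln n)$ per network in the worst case. Random selection, shuffled cyclic scanning, and deep cuts do not improve the order per element.

For central cuts, the leading constant per element lies between $1/4$ and $1$, and we have not determined it. Our lower bound does not cover every selection rule. In particular, it leaves open the rule that always takes a most violated row.

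## References

[1] B. Zhang, L. Zhang, and F. Wu, "Programming based learning algorithms of neural networks with self-feedback connections," *IEEE Trans. Neural Networks*, vol. 6, 1995.

[2] W. Maass and G. Turán, "How fast can a threshold gate learn?" in *Computational Learning Theory and Natural Learning Systems*, vol. 1. Cambridge, MA: MIT Press, 1994.

[3] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer-Verlag, 1988.

[4] R. G. Bland, D. Goldfarb, and M. J. Todd, "The ellipsoid method: A survey," *Operations Research*, vol. 29, pp. 1039–1091, 1981.

[5] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, pp. 133–160, 1997.

[6] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, pp. 484–492, 1994.

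[7] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, pp. 124–133, 1988.

[8] S. Muroga, *Threshold Logic and Its Applications*. New York: Wiley, 1971.

[9] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Programming*, vol. 73, pp. 291–341, 1996.
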